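\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{xspace}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\alldiffprec}{\mbox{\sc AllDiffPrec}\xspace}

\begin{document}

\title{Bounds Consistency for AllDifferent with Precedences:
One Greedy Pass per Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \alldiffprec constraint requires $n$ integer variables to take
distinct values, with given pairs in increasing order. Bessiere,
Narodytska, Quimper and Walsh showed that bounds consistency can be
enforced on it in $O(n^2)$ time. We give a short proof of this theorem
in the same setting: domains are treated as intervals, the transitive
closure of the precedences is given, and time is measured on a word
RAM. After a simple preprocessing step and a satisfiability test, each
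exact bound is read off from one greedy assignment. The propagator
needs no separate \alldiff propagation and no iteration to a fixpoint.
We also give a short proof of their characterisation of bounds
consistency by interval inequalities.
\end{abstract}

\section{Introduction}

Constraint solvers owe much of their strength to global constraints,
whose propagators reason about many variables at once. The standard
example is \alldiff, for which bounds consistency is well understood
\cite{puget,lopez}. In timetabling, instruction scheduling and symmetry
breaking, some pairs of its variables must also be ordered. Bessiere,
Narodytska, Quimper and Walsh \cite{bnqw} introduced the \alldiffprec
constraint for this combination and showed that it prunes more than its
parts do separately. Their main result is that bounds consistency can
be enforced on it in $O(n^2)$ time, when domains are treated as
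intervals and the successors and predecessors of each variable are
known.

Their proof has several stages. It assumes that \alldiff and the
precedences are already bounds consistent, and uses an analysis of four
cases to describe the remaining pruning by interval inequalities. These
are enforced by a sweep in which a pointer moves forwards and backwards
through a disjoint set structure. An invariant for the pointer gives
soundness and completeness, and counters then remove the dependence on
the size of the domains.

In this paper, we replace these stages by one rule. Suppose that the
constraint is satisfiable and that the bounds have been passed along
the precedences. To find the largest value of $X_i$, list $X_i$ and its
successors first, and then the other variables by decreasing lower
bound. Give each variable in turn the largest unused integer not above
its upper bound. \emph{The answer is the smallest value given to $X_i$,
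to one of its successors, or to a variable that ends up below its lower
bound.} The pigeonhole principle shows that no larger value is
possible, and Hall's condition shows that this value is attained
(Theorem~\ref{t:rule}). The $O(n^2)$ propagator just applies the rule
to every bound (Theorem~\ref{t:main}). The interval inequalities are no
longer needed, but we recover them too (Theorem~\ref{t:intervals}).

The contribution is the rule and its proof. The supporting lemmas are
known facts, which we prove in full. The only result used without proof
is the disjoint set structure of Gabow and Tarjan \cite{gt}, on which
\cite{bnqw} also relies.

\section{Formal background}

We write $[a,b]$ for the set of integers from $a$ to $b$, which is
empty if $a>b$. The variables are $X_1,\ldots,X_n$, and $X_j$ has
domain $[l_j,u_j]$. A \emph{bound support} of a constraint is an
assignment $x$ that satisfies it and has $l_j\le x_j\le u_j$ for all
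$j$. The constraint is \emph{bounds consistent} (BC) iff each $X_j$
takes each of the values $l_j$ and $u_j$ in some bound support. A bound
support of \alldiff, that is, a choice of distinct values from the
intervals, is called a \emph{matching}.

To \emph{enforce} BC is to shrink the domains to the largest
subintervals on which the constraint is BC, or to fail if there is no
bound support. It is enough to replace each $l_i$ and $u_i$ by the
least and greatest value of $x_i$ over all bound supports. Indeed, the
new intervals still contain every bound support, so they are BC, and no
value outside them has a bound support.

Like the propagator of \cite{bnqw}, ours looks only at bounds. If a
solver allows holes in domains and a new bound falls into a hole, the
solver moves that bound further and calls the propagator again. Running
times refer to one call, on a word RAM whose words can hold $n$ and the
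bounds. We use the following result.

\begin{proposition}[Gabow and Tarjan \cite{gt}]\label{p:gt}
Starting from the set $\{1,\ldots,n\}$, any on-line sequence of $m$
operations of the forms ``delete $r$'' and ``return the largest
remaining element that is at most $r$'' can be executed in $O(n+m)$
time.
\end{proposition}

This is their static tree set union on the path $0,1,\ldots,n$ rooted
at $0$, where deleting $r$ links $r$ to $r-1$.

\section{\alldiffprec}\label{s:prec}

Let $E$ be an acyclic set of pairs of indices. The constraint
$\alldiffprec([X_1,\ldots,X_n],E)$ holds iff the variables take
distinct values and $X_j<X_k$ for all $(j,k)\in E$. From now on,
\emph{support} means a bound support of this constraint. Let $\prec$ be
the transitive closure of $E$, and put
\[
S(i)=\{j \mid i\prec j\},\qquad P(i)=\{j \mid j\prec i\},
\]
\[
S[i]=S(i)\cup\{i\},\qquad P[i]=P(i)\cup\{i\}.
\]
We assume that $\prec$ is given as a table, just as the algorithm of
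\cite{bnqw} takes the sets $S(i)$ and $P(i)$ as given. The table does
not depend on the domains, so it is built once, when the constraint is
posted.

Call the bounds \emph{monotone} iff $j\prec k$ implies $l_j\le l_k$ and
$u_j\le u_k$. The simultaneous replacements
\begin{equation}\label{e:mono}
l_j\gets\max_{k\in P[j]} l_k,\qquad u_j\gets\min_{k\in S[j]} u_k
\end{equation}
make the bounds monotone and lose no support. They may create empty
intervals, which the lemmas below allow. With monotone bounds, the
precedences have no effect on satisfiability \cite{llrk,gjst}.

\begin{lemma}\label{l:swap}
If the bounds are monotone and there is a matching, then there is a
support.
\end{lemma}
\begin{proof}
Choose a matching $x$ that maximises $\sum_j |P(j)|\,x_j$. Suppose that
$j\prec k$ and $x_j>x_k$. Then $l_j\le l_k\le x_k<x_j\le u_j\le u_k$,
so exchanging $x_j$ and $x_k$ gives another matching. Its sum is larger
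because $|P(k)|>|P(j)|$, a contradiction. \qed
\end{proof}

A \emph{greedy pass} serves the indices in some order, and gives each
$j$ the largest integer $p_j\le u_j$ that is still unused. It ignores
the lower bounds, so it never gets stuck. The next lemma is all that we
need to know about it.

\begin{lemma}\label{l:block}
For every greedy pass and every $j$, there are an integer $b\ge p_j$
and a set $K$ of $b-p_j+1$ indices, all served no later than $j$, such
that $p_j\le u_k\le b$ for all $k\in K$. Consequently, every assignment
$x$ of distinct integers that respects the upper bounds has
$x_k\le p_j$ for some $k\in K$.
\end{lemma}
\begin{proof}
Stop the pass just after $j$ is served. Let $b+1$ be the least unused
integer above $p_j$, and let $K$ be the set of indices holding the
values $p_j,\ldots,b$. Each $k\in K$ has $u_k\ge p_k\ge p_j$. It also
has $u_k\le b$, since otherwise it would have preferred $b+1$ to $p_k$.
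Finally, $|K|$ distinct integers do not fit into $[p_j+1,b]$. \qed
\end{proof}

This yields Hall's theorem \cite{hall} for intervals, together with the
usual greedy test.

\begin{lemma}\label{l:hall}
The following are equivalent.
\begin{enumerate}
\item[(i)] There is a matching.
\item[(ii)] (Hall's condition.) For all integers $a$ and $b$, at most
$|[a,b]|$ indices $j$ have $l_j\ge a$ and $u_j\le b$.
\item[(iii)] A greedy pass in non-increasing order of $l_j$ gives
$p_j\ge l_j$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). If the pass in (iii)
gives some $p_j<l_j$, take $b$ and $K$ from Lemma~\ref{l:block}. Every
$k\in K$ has $l_k\ge l_j\ge p_j+1$ and $u_k\le b$, so (ii) fails for
$[p_j+1,b]$. \qed
\end{proof}

\section{Bounds consistency}

We treat upper bounds. Lower bounds are their \emph{mirror image},
obtained by negating all values and reversing all precedences. This
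operation preserves monotonicity.

Fix an index $i$ and an integer $v$. The \emph{intervals raised to $v$}
are $[l'_j,u_j]$, where
\[
l'_j=\begin{cases}\max(l_j,v)&\text{if } j\in S[i],\\
l_j&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:raise}
If the bounds are monotone and the intervals raised to $v$ satisfy
Hall's condition, then there is a support with $x_i\ge v$.
\end{lemma}
\begin{proof}
The raised bounds are monotone, because $j\in S[i]$ and $j\prec k$
imply $k\in S[i]$. Apply Lemmas~\ref{l:hall} and~\ref{l:swap} to
them. \qed
\end{proof}

One could now try different values of $v$. The following theorem finds
the best one directly, from a pass that does not depend on $v$.

\begin{theorem}\label{t:rule}
Suppose that the bounds are monotone and that there is a matching. Run
a greedy pass that serves $S[i]$ first, in any order, and then the
other indices in non-increasing order of $l_j$. Call $j$ \emph{marked}
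iff $j\in S[i]$ or $p_j<l_j$. Then the greatest value of $x_i$ over all
supports is
\[
v=\min\{\,p_j \mid j \text{ is marked}\,\}.
\]
\end{theorem}
\begin{proof}
\textbf{Every support has $x_i\le v$.} Let $x$ be a support and let $j$
be marked. By Lemma~\ref{l:block}, some $k$ served no later than $j$
has $x_k\le p_j$. If $k$ were outside $S[i]$, then so would $j$ be, and
we would get $x_k\le p_j<l_j\le l_k$, which is impossible. Hence
$k\in S[i]$, and $x_i\le x_k\le p_j$.

\smallskip\noindent
\textbf{Some support has $x_i\ge v$.} By Lemma~\ref{l:raise}, it is
enough to check Hall's condition on the intervals raised to $v$. Fix
$a$ and $b$, and let $J=\{j \mid l'_j\ge a,\ u_j\le b\}$.

If $a>v$, then every $j\in J$ has $l_j\ge a$. So any matching of the
original intervals maps $J$ injectively into $[a,b]$.

If $a\le v$, then $p$ maps $J$ injectively into $[a,b]$. Indeed, a
marked $j\in J$ has $p_j\ge v\ge a$, an unmarked one has
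$p_j\ge l_j=l'_j\ge a$, and in both cases $p_j\le u_j\le b$. \qed
\end{proof}

\begin{example}
We add a sixth variable to Example~3 of \cite{bnqw}. Let
$E=\{(1,2),(1,3)\}$, with the monotone domains shown below. The pass
for $i=1$ serves the indices from left to right.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ccc|ccc}
$j$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$[l_j,u_j]$ & $[1,5]$ & $[2,6]$ & $[2,6]$ & $[3,6]$ & $[3,6]$ & $[1,3]$\\
$p_j$ & 5 & 6 & 4 & 3 & 2 & 1\\
marked & yes & yes & yes & no & yes & no
\end{tabular}
\end{center}
The upper bound of $X_1$ becomes $\min\{5,6,4,2\}=2$, and
$(2,3,4,5,6,1)$ is a support that attains it. Note that $p$ itself is
not a support, and that the value given to the unmarked index $6$ plays
no part.
\end{example}

Lemma~\ref{l:raise} also gives the characterisation of BC in
\cite[Theorem~1]{bnqw}. Our propagator does not use it. We make
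explicit that the second term of each inequality does not count $i$
itself, as in Example~3 of that paper.

\begin{theorem}\label{t:intervals}
On non-empty interval domains, \alldiffprec is BC iff \alldiff and all
the precedence constraints are BC and, for every $i$,
\begin{equation}\label{e:up}
|\{j\in S(i) \mid u_j\le b\}|+
|\{j\notin S[i] \mid [l_j,u_j]\subseteq[a,b]\}|\le b-a
\end{equation}
whenever $l_i\le a\le u_i<b$, and
\begin{equation}\label{e:down}
|\{j\in P(i) \mid l_j\ge a\}|+
|\{j\notin P[i] \mid [l_j,u_j]\subseteq[a,b]\}|\le b-a
\end{equation}
whenever $a<l_i\le b\le u_i$. Moreover, a violation of \eqref{e:up}
excludes every support with $x_i\ge a$, and a violation of
\eqref{e:down} excludes every support with $x_i\le b$.
\end{theorem}
\begin{proof}
By the mirror image, we need only treat upper bounds and \eqref{e:up}.
A support with $x_i\ge a$ puts $i$ and all the indices counted in
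\eqref{e:up} into $[a,b]$, so it forces \eqref{e:up} to hold. This
proves the last claim. Taking $x_i=u_i$ shows that BC implies
\eqref{e:up}. It also implies BC on \alldiff and on the precedences,
since a support satisfies all of them.

Conversely, assume the stated conditions. BC on the precedences gives
$l_j<l_k$ and $u_j<u_k$ whenever $j\prec k$. BC on \alldiff gives a
matching $y$ with $y_i=u_i$. Raise the intervals to $v=u_i$, fix $a$
and $b$, and let $J=\{j \mid l'_j\ge a,\ u_j\le b\}$. If
$l_i\le a\le u_i<b$, then $|J|$ is one more than the left side of
\eqref{e:up}, so $|J|\le b-a+1$. Otherwise $y$ maps $J$ into $[a,b]$.
This is clear for $j\notin S(i)$, where $y_j\ge l'_j$. If
$j\in J\cap S(i)$, then $u_i<u_j\le b$, so $a<l_i$ or $a>v$, and either
way $y_j\ge l_j\ge a$. Hall's condition thus holds, and
Lemma~\ref{l:raise} gives a support with $x_i=u_i$. \qed
\end{proof}

Hence pruning by \eqref{e:up} and \eqref{e:down}, together with BC on
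\alldiff and the precedences, loses no support and stops only at a
failure or at BC domains. In other words, it enforces BC on
\alldiffprec.

\section{A quadratic bounds consistency algorithm}

\begin{algorithm}[t]
\caption{UpperBounds$(l,u,\prec)$}\label{a:main}
Make the bounds monotone by \eqref{e:mono}\;
Let $L$ list the indices in non-increasing order of $l_j$\;
Run a greedy pass in the order $L$, and fail if some
$p_j<l_j$\;\label{a:test}
\For{$i\in 1..n$}{
  Run a greedy pass on $S[i]$ followed by the rest of $L$\;\label{a:pass}
  $U_i\gets\min\{p_j \mid j\in S[i] \text{ or } p_j<l_j\}$\;
}
\Return{$(U_1,\ldots,U_n)$}\;
\end{algorithm}

Algorithm~\ref{a:main} applies Theorem~\ref{t:rule} to each variable.
Its running time is independent of the size of the domains because
every pass uses the same $n$ values. This fact is familiar from hashing
with linear probing \cite[Sect.~6.4]{knuth}.

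\begin{lemma}\label{l:same}
The set of values used by a greedy pass does not depend on the order.
\end{lemma}
\begin{proof}
Let $p$ and $q$ be the results of two passes, and fix $j$.
Lemma~\ref{l:block} with $x=q$ gives an index $k$ with
$q_k\le p_j\le u_k$. In the second pass, $k$ therefore either took
$p_j$ or found it already used. So $q$ uses every value of $p$, and
conversely by symmetry. \qed
\end{proof}

\begin{theorem}\label{t:main}
Given interval domains and the transitive closure of $E$, bounds
consistency can be enforced on $\alldiffprec([X_1,\ldots,X_n],E)$ in
$O(n^2)$ time on a word RAM.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{a:main} on the instance and on its mirror image.

\smallskip\noindent
\textbf{Correctness.} The replacements \eqref{e:mono} leave the set of
supports unchanged. By Lemmas~\ref{l:swap} and~\ref{l:hall},
line~\ref{a:test} fails iff this set is empty. Otherwise, by
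Theorem~\ref{t:rule}, the two runs give the greatest and least value of
each $x_i$ over all supports. Taking these as the new bounds enforces
BC.

\smallskip\noindent
\textbf{Complexity.} The first three lines take $O(n^2)$ time, if in
line~\ref{a:test} we keep the used values in a sorted list and scan it
once for each index. Let $w_1<\cdots<w_n$ be the final list. In a
further $O(n^2)$ time, find for each $j$ the largest $r_j$ with
$w_{r_j}\le u_j$. By Lemma~\ref{l:same}, a pass in line~\ref{a:pass}
only ever takes values from this list. It thus serves $j$ by finding
the largest remaining $r\le r_j$, setting $p_j=w_r$ and deleting $r$.
By Proposition~\ref{p:gt}, the whole pass takes $O(n)$ time. Forming
its order from $L$ and computing $U_i$ also take $O(n)$ time, and there
are $n$ passes. \qed
\end{proof}

\section{Other related work}

The closest work is \cite{bnqw}, to which Theorems~\ref{t:intervals}
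and~\ref{t:main} are due. So is the plan of spending one pass with a
disjoint set structure on each bound, and Lemma~\ref{l:raise} is a
one-sided form of their lemma on direct pruning. That paper also gives
a decomposition of \alldiffprec and proves that domain consistency is
NP-hard. These are separate results, which we do not revisit. Godet
\cite{godet} later studied filtering algorithms for the same
constraint. We have not been able to consult that thesis, and make no
comparison with it.

A support is a schedule of unit-time tasks on one machine with release
times, deadlines and precedences. Absorbing the precedences into the
time windows is a classical technique \cite{llrk,gjst}. Greedy matching
of intervals goes back to Glover \cite{glover}, and Lipski and
Preparata \cite{lp} implemented it with disjoint sets.

Garey and Johnson \cite{gj} tightened deadlines on two processors by
counts similar to \eqref{e:up}. Leung, Palem and Pnueli \cite{lpp}
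tightened them by backward scheduling, which is the nearest precedent
we know for Theorem~\ref{t:rule}. Working in a more general machine
model, they search over candidate times for a task, and test each
candidate with a backward schedule of its successors and of the tasks
unrelated to it. The two approaches are compared and extended in
\cite{chm,hmp}. Theorem~\ref{t:rule} shows that on one machine no
search is needed: when the task and its successors are served first, a
single backward schedule settles all the candidates. We have not seen
this rule stated before.

\section{Conclusions}

We have given a short proof that, for interval domains and a given
transitive closure, bounds consistency on \alldiffprec can be enforced
in $O(n^2)$ time. Each bound is a minimum taken over one greedy pass.
The same pass shows both that the bound cannot be exceeded and that it
is attained. It would be interesting to know whether the passes for
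different variables can share their work when the precedences are
sparse, and whether a rule of this kind exists for the global
cardinality constraint with precedences.

\end{document}
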